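\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4}
\usepackage[ruled,vlined,algosection]{algorithm2e}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\LARGE\bf On the backward stability of Thiele continued fractions for general data, with an application to complete pivoting for Cauchy-like matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The backward error of Thiele's algorithm for rational interpolation at $N$ nodes is governed by a growth factor. This factor is known to be at most $2^N$ for the pivoting of Graves-Morris, and to be harmless for Markov functions. We show that the exponential growth does occur, and that it can be avoided for arbitrary complex data by changing only the order of the nodes. A pivoting rule of cost $\mathcal O(N^2)$ has growth at most $11N^{\ln N+7/2}$ relative to a discrete H\"older-$\frac12$ norm of the data. A rule of cost $\mathcal O(N^3)$ has growth polynomial in $N$ and in the mesh ratio $\Lambda$ of the nodes. Both bounds hold in floating point arithmetic, provided that the number of digits is at least of order $\log^2N+\log\Lambda$ and $\log(N\Lambda)$, respectively. They give normwise backward error bounds at all nodes, with high probability, after a random perturbation of the data of the size of these error bounds. The proofs rest on the fact that Thiele's algorithm factorizes the skew-symmetric matrix with entries $(y_k-y_l)^2/(z_k-z_l)$. As a by-product, Gaussian elimination with complete pivoting has polynomial growth on Cauchy-like matrices with distinct nodes and bounded displacement rank.
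\end{abstract}

\section{Introduction and statement of the results}

Rational interpolation is used in model reduction, in analytic continuation and for evaluating matrix functions. One of the cheapest ways to carry it out goes back to Thiele \cite{Thiele}. Given $N\geq2$ distinct nodes $z_1,\dots,z_N\in\mathbb C$ and values $y_1,\dots,y_N\in\mathbb C$, one computes the inverse differences
\begin{equation}\label{rec}
 t_k^{(1)}=y_k,\qquad w_j=t_j^{(j)},\qquad
 t_k^{(j+1)}=\frac{z_k-z_j}{t_k^{(j)}-w_j}\quad(k>j),
\end{equation}
and forms the convergents
\begin{equation}\label{cf}
 r_n(z)=w_1+\cfrac{z-z_1}{w_2+\cfrac{z-z_2}{\ddots+\cfrac{z-z_{n-1}}{w_n}}},\qquad n=1,\dots,N.
\end{equation}
The last convergent is the rational interpolant of type $[m|m]$ if $N=2m+1$, and of type $[m|m-1]$ if $N=2m$. The interpolant does not depend on the order of the nodes, but the effect of rounding errors does. We ask whether a good order exists for all data, and whether it can be found cheaply.

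Graves-Morris \cite{GM80} proposed to take as the next node the one with the smallest $|t_k^{(j)}|$. His first order bound for the backward error at $z_k$ contains a factor $2^k$, which he expected to be a large overestimate; see the account in \cite[\S2]{DZ}. Instabilities of \eqref{rec} were studied further in \cite{CJV}. Beckermann, Bisch and Luce \cite[Theorems~3.1 and~3.3]{BBL} showed that reciprocals of Markov functions, sampled at increasing real nodes, have positive coefficients $w_j$. They removed the factor $2^k$ in this case, as long as the computed coefficients stay positive. Salazar Celis \cite{SC} takes the node where the current convergent has the largest error. Driscoll and Zhou \cite{DZ} find this greedy method to be considerably faster than the AAA algorithm, and point out that no general proof of its stability is known. We know of no earlier subexponential bound for general data, for any order of the nodes.

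To state our results, we introduce the \emph{sensitivities} $h_k^{(j)}$ and the \emph{growth} $G$ by
\begin{equation}\label{h}
 h_k^{(1)}=1,\qquad h_k^{(j+1)}=h_k^{(j)}\frac{(t_k^{(j)}-w_j)^2}{z_k-z_j}\quad(k>j),
\end{equation}
\begin{equation}\label{G}
 g_k^{(j)}=|h_k^{(j)}|\,|t_k^{(j)}-w_j|,\qquad
 G=\max\Bigl\{\|y\|_\infty,\ \max_{j<k}g_k^{(j)}\Bigr\}.
\end{equation}
In exact arithmetic, $\pm h_k^{(j)}$ is the derivative of $y_k$ with respect to $t_k^{(j)}$. Hence a relative error $\theta$ in $t_k^{(j+1)}$ is equivalent, to first order, to a change of size $|\theta|g_k^{(j)}$ in $y_k$. We also need the diameter, the mesh ratio and a discrete H\"older norm,
\begin{equation}\label{norms}
 d=\max_{k,l}|z_k-z_l|,\qquad \Lambda=\frac{d}{\min_{k\ne l}|z_k-z_l|},\qquad
 \|y\|_*=\max\Bigl\{\|y\|_\infty,\ \max_{k\neq l}\frac{d^{1/2}|y_k-y_l|}{|z_k-z_l|^{1/2}}\Bigr\}.
\end{equation}
For all data $\|y\|_*\leq2\Lambda^{1/2}\|y\|_\infty$, and $\Lambda=\mathcal O(N^2)$ for equispaced nodes, Chebyshev nodes and roots of unity. For samples of $\sqrt z$ on $[0,1]$ or of $|z|$ on $[-1,1]$, the norm $\|y\|_*$ stays bounded however strongly the nodes cluster.

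Our main results concern two new pivoting rules for the unchanged recurrence \eqref{rec}. No assumption is made on the origin of the data, on signs, or on the nodes being real. \emph{Sensitivity pivoting} takes as the next node the one with the largest $|h_k^{(j)}|$, at a total cost of $\mathcal O(N^2)$. By Theorem~\ref{thmA}, in arithmetic of precision $\eps$,
\[
 G\leq 11\,N^{\ln N+7/2}\,\|y\|_*\qquad\text{provided that}\qquad 3600\,\eps\,N^{2\ln N+17/2}\Lambda^{1/2}\leq1 .
\]
\emph{Pair pivoting} selects two nodes at a time, at a total cost of $\mathcal O(N^3)$. By Theorem~\ref{thmB}, there are absolute constants $C,\gamma$ such that
\[
 G\leq C\,N^{\gamma}\Lambda^{1/2}\,\|y\|_*\qquad\text{provided that}\qquad C\,\eps\,N^{2\gamma+2}\Lambda^{3/2}\leq1 .
\]
In contrast, Proposition~\ref{propGM} gives data with $\|y\|_*\leq6$ and $\Lambda=\mathcal O(N)$ for which the rule of Graves-Morris has exponential growth, with a base as close to $2$ as we wish.

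Theorem~\ref{thmBack} bounds the backward error by $\mathcal O(N\eps G)$, without neglecting terms of higher order. It excludes only nodes at which an earlier convergent already has this accuracy. Theorem~\ref{thmMain} removes the exception, together with all divisions by zero, by a small random perturbation of the data. For a fixed failure probability, $\mathcal O(\log^2N+\log\Lambda)$ guard digits therefore suffice with the first rule, and $\mathcal O(\log(N\Lambda))$ with the second, whereas the factor $2^N$ calls for a number proportional to $N$. Unlike those of \cite{GM80,BBL}, our bounds are normwise. Their constants are too large to certify typical computations in double precision; what matters here is their order of growth.

The main new tool is Lemma~\ref{lemId}. It shows that \eqref{rec} is a triangular tridiagonalization of the skew-symmetric matrix
\begin{equation}\label{M1}
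 M_{kl}=\frac{(y_k-y_l)^2}{z_k-z_l}\quad(k\neq l),\qquad M_{kk}=0 .
\end{equation}
This makes the determinant arguments of Wilkinson \cite{Wil} and Foster \cite{Fos} available. On their own they give quasi-polynomial bounds. To reach a polynomial bound, we show in Theorem~\ref{thmHad} that the factor $n^{n/2}$ in Hadamard's inequality can be replaced by $K^n$ for Cauchy-like matrices of bounded displacement rank, uniformly in the nodes.

The paper is organized as follows. In \S\ref{s2} we relate the backward error to $G$ and examine the rule of Graves-Morris. Sensitivity pivoting is analyzed in \S\ref{s3}, and pair pivoting in \S\ref{s4}. In \S\ref{s5} we combine these results into a stability theorem for arbitrary data.

\section{The backward error of Thiele continued fractions}\label{s2}

We use the standard model \cite[\S2.2 and \S3.6]{Hig}. Every arithmetic operation on complex machine numbers, and every modulus, is computed with a relative error of at most $\eps\leq1/12$. Overflow and underflow are ignored, and $\eps=0$ means exact arithmetic. The input of \eqref{rec} consists of machine numbers.

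From now on $t_k^{(j)}$ and $w_j$ denote the \emph{computed} numbers, whereas $r_n$, $h_k^{(j)}$, $g_k^{(j)}$ and $G$ are defined \emph{exactly} in terms of them by \eqref{cf}--\eqref{G}. Indices refer to the order after all permutations. By \cite[Lemma~3.1]{Hig}, step $j$ of the algorithm produces
\begin{equation}\label{flrec}
 t_k^{(j+1)}=\frac{z_k-z_j}{t_k^{(j)}-w_j}\,(1+\theta_{jk}),\qquad|\theta_{jk}|\leq4\eps\qquad(k>j).
\end{equation}
If $t_k^{(j)}=w_j$ for some $k>j$, we speak of a \emph{breakdown}. The algorithm then stops, and $G$ refers to the steps completed before.

At the node $z_k$ the $k$th partial numerator vanishes. As usual, the value $r_N(z_k)$ of the fraction is then understood to be $r_k(z_k)$. This is also the value of the reduced rational function, unless the remaining tail vanishes at $z_k$, the classical case of an unattainable point. Likewise, $\fl(r_N(z_k))$ denotes the floating point result of the backward recurrence $R_k=w_k$, $R_j=w_j+(z_k-z_j)/R_{j+1}$ for $j=k-1,\dots,1$.

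\subsection{A bound in terms of the growth}

The following theorem holds for every order of the nodes.

\begin{Thm}\label{thmBack}
Let $\eps>0$, and let $\overline G\geq G$ be positive. Call the node $z_k$ \emph{exceptional} if
\[
 |r_j(z_k)-y_k|<\eta:=160N\eps\overline G
\]
for some $j<k$ for which $w_j$ has been computed. If no node is exceptional, then there is no breakdown. If there is no breakdown, then every node which is not exceptional satisfies
\[
 |r_N(z_k)-y_k|\leq9N\eps\overline G,\qquad|\fl(r_N(z_k))-y_k|\leq40N\eps\overline G .
\]
\end{Thm}

\begin{proof}
Let $\Phi$ be a M\"obius map, and let $t\in\mathbb C\setminus\{0\}$ have a finite image $u=\Phi(t)$. Put $\Gamma(u)=t\Phi'(t)$. Since $\Phi$ is affine or of the form $a+b/(t-c)$, a direct computation gives
\begin{equation}\label{moeb}
 \Phi((1+\theta)t)-u=\frac{\theta\,\Gamma(u)}{1+\rho},\qquad
 \Phi'((1+\theta)t)=\frac{\Phi'(t)}{(1+\rho)^2},\qquad
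 \rho=\frac{\theta\,\Gamma(u)}{\Phi(\infty)-u}.
\end{equation}
Moreover, $\Gamma(u)$ is a constant multiple of $(u-\Phi(0))(u-\Phi(\infty))$, where an infinite factor is omitted.

Fix a node $z_k$ which is not exceptional. Write $\zeta_j=z_k-z_j$, $t_j=t_k^{(j)}$ and $x_j=t_j-w_j$, and define
\[
 \Phi_1(t)=t,\qquad \Phi_{j+1}(t)=\Phi_j(w_j+\zeta_j/t)\quad(j<k).
\]
Then $\Phi_j(w_j)=r_j(z_k)$, so that $\Phi_{j+1}(\infty)=r_j(z_k)$ and $\Phi_{j+1}(0)=r_{j-1}(z_k)$, with $r_0=\infty$. Both points have distance at least $3\eta/4$ from the disk $\mathbb D=\{u:|u-y_k|\leq\eta/4\}$. Let $\Gamma_j$ be the function $\Gamma$ belonging to $\Phi_{j+1}$, and put $u_j=\Phi_j(t_j)$. We claim that, for all $j\leq k$ for which $t_j$ has been computed,
\begin{equation}\label{ind}
 |u_j-y_k|\leq9(j-1)\eps\overline G,\qquad
 |\Phi_j'(t_j)|\leq\Bigl(1-\frac1{5N}\Bigr)^{-2(j-1)}|h_k^{(j)}|\leq2|h_k^{(j)}| .
\end{equation}
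This is clear for $j=1$. Assume it for $j$, and let $t=\zeta_j/x_j$. Then
\[
 \Phi_{j+1}(t)=u_j\in\mathbb D,\qquad\Phi_{j+1}'(t)=-\Phi_j'(t_j)\,x_j^2/\zeta_j,\qquad
 |\Gamma_j(u_j)|=|x_j\Phi_j'(t_j)|\leq2\overline G .
\]
We apply \eqref{moeb} with $\theta=\theta_{jk}$. Here $|\rho|\leq1/(5N)\leq1/10$, and hence $|u_{j+1}-u_j|\leq9\eps\overline G$. The bound for the derivative follows by comparison with \eqref{h}. This proves \eqref{ind}.

If $t_j=w_j$ for some $j<k$, then $r_j(z_k)=u_j$ lies in $\mathbb D$, which is impossible. Thus only exceptional nodes can cause a breakdown. If there is none, then $u_k=r_k(z_k)$, and \eqref{ind} gives the first estimate.

For the second, the distances of two points of $\mathbb D$ from a zero of $\Gamma_j$ have a ratio of at most $5/3$. Hence $|\Gamma_j|\leq2(5/3)^2\overline G\leq6\overline G$ on $\mathbb D$. In the floating point backward recurrence, let $R_j$ denote the $j$th sum before it is rounded. Then $R_j=w_j+\zeta_j/((1+\theta_j)R_{j+1})$ with $|\theta_j|\leq4\eps$. The points $v_j=\Phi_j(R_j)$ satisfy
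\[
 v_k=u_k,\qquad v_j=\Phi_{j+1}((1+\theta_j)R_{j+1}).
\]
As long as $v_{j+1}\in\mathbb D$, we have $R_{j+1}\neq0$, and \eqref{moeb} applies with $|\rho|\leq1/(5N)$. It gives $|v_j-v_{j+1}|\leq27\eps\overline G$. All $v_j$ therefore stay within $36N\eps\overline G<\eta/4$ of $y_k$. Finally $v_1=R_1$, and rounding this number adds at most $\eps(1+36N\eps)\overline G\leq4N\eps\overline G$.
\end{proof}

\subsection{The pivoting of Graves-Morris}

In exact arithmetic we have $|h_k^{(j+1)}t_k^{(j+1)}|=g_k^{(j)}$, and hence
\[
 g_k^{(j)}=|y_k|\prod_{i=1}^j\Bigl|1-\frac{w_i}{t_k^{(i)}}\Bigr|\qquad(y_k\neq0).
\]
Both known results estimate this product factor by factor. The rule $|w_i|\leq|t_k^{(i)}|$ of \cite{GM80} bounds each factor by $2$, and the positivity $0<w_i<t_k^{(i)}$ of \cite{BBL} bounds it by $1$. The first bound is essentially attained. To see this, we take the square root example of \cite{BBL} and put one value on the other branch.

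\begin{Prop}\label{propGM}
Let $0<\delta\leq1/4$, $1\leq y_1<\dots<y_{N-1}\leq1+\delta$, $y_N=-3-4\delta$, and $z_k=y_k^2$. Then $\|y\|_*\leq6$. In exact arithmetic, the rule of Graves-Morris keeps this order, and $G\geq4(2-2\delta)^{N-2}$.
\end{Prop}

\begin{proof}
We have $|y_k-y_l|^2/|z_k-z_l|=|y_k-y_l|/|y_k+y_l|\leq2$ and $d\leq16$, which bounds the norm. With $y_0=0$, induction gives
\[
 t_k^{(j)}=y_k+y_{j-1},\qquad h_k^{(j)}=\prod_{i<j}\frac{y_k-y_i}{y_k+y_i}.
\]
Since $|y_N|-y_{j-1}>y_j+y_{j-1}$ for $j<N$, the smallest $|t_k^{(j)}|$ belongs to $k=j$. For $k=N$ each factor of the product is at least $(4+4\delta)/(2+4\delta)\geq2-2\delta$. Finally $|t_N^{(N-1)}-w_{N-1}|\geq4$.
\end{proof}

For equispaced $y_1,\dots,y_{N-1}$ the mesh ratio is $\mathcal O(N/\delta)$. The growth is not an artifact of the analysis: by \eqref{moeb}, a relative change $\theta$ of the single coefficient $w_N$ moves $r_N(z_N)$ by $|\theta|g_N^{(N-1)}+\mathcal O(\theta^2)$. A general subexponential bound thus requires a different rule.

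\section{Sensitivity pivoting}\label{s3}

In Proposition~\ref{propGM}, the sensitivity of the last node is allowed to grow unchecked. Algorithm~\ref{algo} always eliminates the most sensitive node. It carries one extra real number $H_k\approx|h_k^{(j)}|$ per node. Here and in \S\ref{s4}, ties are broken according to the original numbering.

\begin{algorithm}[h!]
\KwResult{An order of the nodes, and the coefficients $w_1,\dots,w_N$ in \eqref{cf}.}
$t_k\leftarrow y_k$ and $H_k\leftarrow1$ for $k=1,\dots,N$\;
\For{$j=1,\dots,N$}{
 permute the triples $(z_k,t_k,H_k)$, $k\geq j$, so that $H_j=\max_{k\geq j}H_k$\;
 $w_j\leftarrow t_j$\;
 \For{$k=j+1,\dots,N$}{
  $x\leftarrow t_k-w_j$;\quad $t_k\leftarrow(z_k-z_j)/x$;\quad $H_k\leftarrow H_k\,|x|/|t_k|$\;}}
\caption{Thiele interpolation with sensitivity pivoting.}\label{algo}
\end{algorithm}

\begin{Thm}\label{thmA}
For arbitrary distinct nodes and arbitrary values in $\mathbb C$, suppose that
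\begin{equation}\label{epsA}
 3600\,\eps\,N^{2\ln N+17/2}\Lambda^{1/2}\leq1 .
\end{equation}
Then the growth of Algorithm~\ref{algo} satisfies $G\leq11\,N^{\ln N+7/2}\,\|y\|_*$.
\end{Thm}

In exact arithmetic \eqref{epsA} is void, and the position of the nodes enters only through $\|y\|_*$. The proof is given at the end of this section, after two lemmas.

\subsection{A skew-symmetric matrix}

We extend $h^{(j)}$ to a vector in $\mathbb C^N$ by $h_k^{(j)}=0$ for $k<j$. Define skew-symmetric matrices $M^{(j)}\in\mathbb C^{N\times N}$ by
\begin{equation}\label{Mj}
 M_{kl}^{(j)}=h_k^{(j)}h_l^{(j)}\,\frac{(t_k^{(j)}-t_l^{(j)})^2}{z_k-z_l}\qquad(k\neq l,\ \ k,l\geq j),
\end{equation}
all other entries being zero. Thus $M^{(N)}=0$, and $M^{(1)}$ is the matrix \eqref{M1}. With $\|\cdot\|_{\max}$ denoting the largest modulus of an entry, we have $d\,\|M^{(1)}\|_{\max}\leq\|y\|_*^2$. We write $a\wedge b=ab^T-ba^T$.

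The choice of \eqref{M1} is suggested by an identity of Okada \cite{Oka}, see also \cite{IOTZ}. It expresses the Pfaffian of this matrix through the square of a determinant of the rational interpolation problem. We do not use that identity, but prove a stepwise version which includes rounding errors.

\begin{Lem}\label{lemId}
For any order of the nodes and any completed step $j$,
\begin{equation}\label{id}
 M^{(j)}+\Delta^{(j)}=M^{(j+1)}+h^{(j+1)}\wedge h^{(j)},
\end{equation}
where $\Delta^{(j)}$ is skew-symmetric, vanishes in its first $j$ rows and columns, and satisfies
\begin{equation}\label{delta}
 \|\Delta^{(j)}\|_{\max}\leq2e_j\nu^{1/2}+e_j^2,\qquad
 e_j=8\eps\bigl(\Lambda\,\|h^{(j)}\|_\infty\|h^{(j+1)}\|_\infty\bigr)^{1/2}.
\end{equation}
Here $\nu$ may be taken to be either $\|M^{(j+1)}\|_{\max}$ or $\|M^{(j+1)}-\Delta^{(j)}\|_{\max}$.
\end{Lem}

\begin{proof}
Write $h=h^{(j)}$, $h'=h^{(j+1)}$, $\zeta_k=z_k-z_j$ and $x_k=t_k^{(j)}-w_j$, so that $h_k'=h_kx_k^2/\zeta_k$. Let $M^\circ$ be defined like $M^{(j+1)}$, with the unrounded quotients $t_k^\circ=\zeta_k/x_k$ in place of $t_k^{(j+1)}$. For distinct $k,l>j$,
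\[
 M_{kl}^\circ-M_{kl}^{(j)}
 =h_kh_l\,\frac{(\zeta_kx_l-\zeta_lx_k)^2-\zeta_k\zeta_l(x_k-x_l)^2}{\zeta_k\zeta_l(\zeta_k-\zeta_l)}
 =h_kh_l\Bigl(\frac{x_l^2}{\zeta_l}-\frac{x_k^2}{\zeta_k}\Bigr)=h_kh_l'-h_k'h_l .
\]
In column $j$ we have
\begin{equation}\label{col}
 M_{kj}^{(j)}=h_k^{(j+1)}h_j^{(j)} .
\end{equation}
Hence $M^{(j)}=M^\circ+h'\wedge h$, which is \eqref{id} with $\Delta^{(j)}=M^{(j+1)}-M^\circ$.

Corresponding entries of $M^{(j+1)}$ and $M^\circ$ are the squares of two numbers $a$ and $b$ with
\[
 |a-b|\leq4\eps\,|h_k'h_l'|^{1/2}\,\frac{|t_k^\circ|+|t_l^\circ|}{|z_k-z_l|^{1/2}}\leq e_j .
\]
Here we have used \eqref{flrec} and $|h_k'|\,|t_k^\circ|^2=|h_k\zeta_k|\leq d\,\|h\|_\infty$. Now \eqref{delta} follows from $|a^2-b^2|\leq2|a-b|\min(|a|,|b|)+|a-b|^2$.
\end{proof}

Suppose that there is no breakdown. Let $L$ be the unit lower triangular matrix with columns $h^{(j)}/h_j^{(j)}$. Let $T$ be the skew-symmetric tridiagonal matrix with subdiagonal entries $\tau_j=h_j^{(j)}h_{j+1}^{(j+1)}$. Summing \eqref{id} over $j$ gives
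\begin{equation}\label{LTL}
 M^{(1)}+\sum_{j=1}^{N-1}\Delta^{(j)}=LTL^T .
\end{equation}
Thus Thiele's algorithm implicitly computes a skew-symmetric Parlett--Reid factorization \cite{PR,Wim}. Sensitivity pivoting is exactly the rule which keeps the entries of $L$ bounded.

\subsection{Estimates for the tridiagonal factor}

The proof of the next lemma follows Foster's analysis of rook pivoting \cite{Fos}: the small pivots are moved to the other side, and Hadamard's inequality is applied to the large ones. Since our middle factor is tridiagonal, its large part may be singular. We deal with this by a diagonal shift.

\begin{Lem}\label{lemLTL}
Let $L\in\mathbb C^{N\times N}$ be unit lower triangular with $\|L\|_{\max}\leq\kappa:=1.1$, and let $T\in\mathbb C^{N\times N}$ be skew-symmetric and tridiagonal. Then
\[
 \|T\|_{\max}\leq50\,N^{2\ln N+7}\,\|LTL^T\|_{\max}.
\]
\end{Lem}

\begin{proof}
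We may suppose that $\|LTL^T\|_{\max}=1$. View the subdiagonal entry $\tau_j$ of $T$ as a weight on the edge $\{j,j+1\}$. Let $s_1\geq\dots\geq s_{N-1}$ be the sorted numbers $\max(1,|\tau_j|)$, and put $s_N=1$. Let $m_*$ be the number of indices with $s_i>1$. If $m_*=0$, there is nothing to prove.

Fix $1\leq m\leq m_*$. Obtain $\widehat T$ from $T$ by keeping only the $m$ heaviest edges. Let $J$ be the set of their endpoints, and $n=|J|\leq2m$. Each discarded edge contributes at most $2\kappa^2s_{m+1}$ to an entry of $LTL^T$. Hence
\[
 \|L\widehat TL^T\|_{\max}\leq b:=2\kappa^2Ns_{m+1}.
\]
Denote principal submatrices by the subscript $J$. As $\widehat T$ vanishes outside $J\times J$, we have $(L\widehat TL^T)_J=L_J\widehat T_JL_J^T$, and $\det L_J=1$.

The matrix $\widehat T_J$ is tridiagonal. We may therefore write $\widehat T_J=UT_0U$, with $U$ unitary and diagonal, and $T_0$ real and skew-symmetric. For $\lambda>0$, the three term recurrence for tridiagonal determinants gives
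\[
 \det(\lambda I+T_0)=\lambda^n\sum_\pi\ \prod_{\{j,j+1\}\in\pi}\frac{|\tau_j|^2}{\lambda^2}
 \ \geq\ \lambda^n\prod_{i=1}^m\frac{s_i}\lambda ,
\]
where $\pi$ runs through all sets of pairwise disjoint edges of $\widehat T$. For the inequality, the edges with odd $j$ form one such set and those with even $j$ another. The right-hand side is the geometric mean of the two corresponding terms.

Now choose $\lambda=b/(\kappa^2n)$. The matrix $L_J(\lambda U^2+\widehat T_J)L_J^T$ has entries of modulus at most $2b$, and its determinant has modulus $\det(\lambda I+T_0)$. By Hadamard's inequality,
\[
 \prod_{i=1}^m\frac{s_i}\lambda\leq\Bigl(\frac{2b\sqrt n}\lambda\Bigr)^n\leq(2\kappa^2n^{3/2})^{2m}.
\]
Consequently $(s_1\cdots s_m)^{1/m}\leq4\kappa^2n^2b\leq50\,Nm^2s_{m+1}$.

Put $a_m=\frac1m\sum_{i\leq m}\ln s_i$ and $c_m=\ln(50Nm^2)$. We have shown that $a_m-\ln s_{m+1}\leq c_m$. It follows that $a_{m_*}\leq c_{m_*}$, and that $a_m-a_{m+1}\leq c_m/(m+1)$ for $m<m_*$. Comparing sums with integrals, we obtain
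\[
 \ln s_1=a_1\leq\ln(50N^3)+\sum_{m=1}^{N-1}\frac{\ln(50N)+2\ln m}{m+1}
 \leq\ln(50N^3)+\ln(50N)\ln N+\ln^2N .
\]
Since $\ln50<4$, this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
Suppose first that there is no breakdown. Each update of $H_k$ differs from the modulus of \eqref{h} by at most eight factors $(1+\delta)^{\pm1}$ with $|\delta|\leq\eps$. The pivoting thus ensures that
\[
 \|L\|_{\max}\leq(1-16N\eps)^{-1}\leq\kappa .
\]
Let $\tau=\|T\|_{\max}$, $\Delta=\max_j\|\Delta^{(j)}\|_{\max}$ and $u=9\eps(N\Lambda)^{1/2}$. By \eqref{epsA}, $u\leq1/10$. In \eqref{delta} we have $e_j\leq u(\tau/N)^{1/2}$. Summing \eqref{id} from $j$ on gives $\|M^{(j)}\|_{\max}\leq N(2\kappa^2\tau+\Delta)$. Hence
\[
 \Delta\leq2u\,\tau^{1/2}(2\kappa^2\tau+\Delta)^{1/2}+u^2\tau\leq4u\max(\tau,\Delta),
\]
which forces $\Delta\leq4u\tau$. With $W=50N^{2\ln N+7}$, Lemma~\ref{lemLTL} and \eqref{LTL} yield
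\[
 \tau\leq W\bigl(\|M^{(1)}\|_{\max}+4Nu\tau\bigr).
\]
Condition \eqref{epsA} says that $4NuW\leq1/2$, so $\tau\leq2W\|M^{(1)}\|_{\max}$. By \eqref{h},
\[
 (g_k^{(j)})^2=|h_k^{(j)}h_k^{(j+1)}|\,|z_k-z_j|\leq\kappa^2\tau d\leq121\,N^{2\ln N+7}\|y\|_*^2 .
\]
If only $n\geq1$ steps are completed, we apply this argument to the nodes $z_1,\dots,z_n,z_k$, for each $k>n$. Passing to such a subset preserves the bound on $L$, and does not increase $N$, $\Lambda$ or $\|y\|_*$.
\end{proof}

So far we have used only that $M^{(1)}$ is skew-symmetric. Its displacement structure will now lead to a polynomial bound.

\section{Pair pivoting and Cauchy-like matrices}\label{s4}

By \emph{pair pivoting} we mean the following variant of Algorithm~\ref{algo}. For odd $j<N$, we permute so that $|M_{j+1,j}^{(j)}|=\|M^{(j)}\|_{\max}$ and $|h_j^{(j)}|\geq|h_{j+1}^{(j)}|$. For even $j$ we do not permute. This corresponds to complete pivoting with $2\times2$ blocks for skew-symmetric matrices, see \cite{Bun}. The moduli are computed from \eqref{Mj} and the numbers $H_k$, with relative errors $\mathcal O(N\eps)$.

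\begin{Thm}\label{thmB}
There are absolute constants $C,\gamma\geq1$ with the following property. For arbitrary distinct nodes and arbitrary values in $\mathbb C$, if $C\eps N^{2\gamma+2}\Lambda^{3/2}\leq1$, then the growth for pair pivoting satisfies
\[
 G\leq CN^\gamma\Lambda^{1/2}\|y\|_*\leq2CN^\gamma\Lambda\,\|y\|_\infty .
\]
\end{Thm}

For general matrices, complete pivoting can have quasi-polynomial growth, as shown by Shah and Urschel \cite{SU}. We therefore start with a determinant inequality for structured matrices.

\subsection{A Hadamard inequality for Cauchy-like matrices}

We denote by $\sigma_1(A)\geq\sigma_2(A)\geq\dots$ the singular values of $A$.

\begin{Thm}\label{thmHad}
There is an absolute constant $c\geq2$ such that the following holds. Let $D=\diag(z_1,\dots,z_n)$ have distinct complex entries. Let $A\in\mathbb C^{n\times n}$ satisfy $\|A\|_{\max}\leq1$ and $\rank(DA-AD)\leq r$, where $r\geq1$. Then
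\[
 |\det A|\leq\prod_{i=1}^n(1+\sigma_i(A))\leq(c\,r^3)^n .
\]
\end{Thm}

The proof combines the circle separator argument of Har-Peled \cite{HP} with the simplest case of the singular value bounds of Beckermann and Townsend \cite{BT}.

\begin{proof}
Put $F(A)=\sum_i\ln(1+\sigma_i(A))$. We use the inequality $F(A+B)\leq F(A)+F(B)$ of Rotfel'd and of Seiler and Simon \cite{SS}, valid for all square matrices of equal size. Let $n_0=20r^3$. If $n\leq n_0$, then $\|A\|_2\leq n$ gives $F(A)\leq n\ln(1+n_0)$.

Let $n>n_0$. Take a smallest closed disk which contains at least $n/10$ nodes. Its radius $\rho$ is positive, and after a translation its center is $0$. The square $[-2\rho,2\rho]^2$ is covered by nine disks of radius $\frac{2\sqrt2}3\rho<\rho$, each containing fewer than $n/10$ nodes. Hence more than $n/10$ nodes satisfy $|z|>2\rho$. With $q=\lceil\sqrt n\rceil$, one of the annuli
\[
 2^{(i-1)/q}\rho<|z|\leq2^{i/q}\rho,\qquad i=1,\dots,q,
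\]
contains at most $\sqrt n$ nodes. Let $I$ and $O$ be the index sets of the nodes on its inner and on its outer side. Both have between $n/10$ and $9n/10$ elements.

Consider the block $X=A_{I,O}$. Since $D_IX-XD_O$ has rank at most $r$, the matrix $X-D_I^kXD_O^{-k}$ has rank at most $kr$. Thus $\sigma_{kr+1}(X)\leq2^{-k/q}n$, and
\[
 F(X)\leq r\sum_{k\geq0}\ln(1+2^{-k/q}n)=\mathcal O(r\sqrt n\,\ln^2n).
\]
The same holds for $A_{O,I}$. The entries in the rows and columns belonging to the annulus form a matrix of rank at most $2\sqrt n$ and norm at most $n$. Altogether, with an absolute constant $c_1$,
\[
 F(A)\leq F(A_{I,I})+F(A_{O,O})+c_1r\,n^{2/3}.
\]

Principal submatrices inherit the hypotheses, so we may repeat the splitting until all index sets have at most $n_0$ elements. Put $n_i=(10/9)^in_0$. The sets of this recursion with sizes in $(n_i,n_{i+1}]$ are pairwise disjoint. Splitting them therefore costs at most $c_1r\,n\,n_i^{-1/3}$ in total. The final sets are disjoint as well, and we arrive at
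\[
 F(A)\leq n\ln(1+n_0)+c_1r\,n\sum_{i\geq0}n_i^{-1/3}\leq n\ln(c\,r^3).\qedhere
\]
\end{proof}

We next record Wilkinson's argument \cite{Wil} for a constant Hadamard factor $K\geq1$. For positive numbers $\mu_1,\dots,\mu_m$,
\begin{equation}\label{wil}
 \mu_i\mu_{i+1}\cdots\mu_m\leq(K\mu_i)^{m-i+1}\ \ \text{for }i=1,\dots,m
 \qquad\Longrightarrow\qquad\mu_m\leq K^2m^{\ln K}\mu_1 .
\end{equation}
Indeed, let $a_q$ be the mean of the last $q$ numbers $\ln\mu_i$. Then
\[
 (q+1)a_{q+1}=qa_q+\ln\mu_{m-q}\geq qa_q+a_{q+1}-\ln K,
\]
that is, $a_q\leq a_{q+1}+(\ln K)/q$. It remains to sum over $q$ and to use $a_m\leq\ln(K\mu_1)$.

\begin{Cor}\label{corGE}
Let $A\in\mathbb C^{n\times n}$ be nonsingular with $\rank(D_1A-AD_2)\leq r$, where $r\geq1$ and each of the diagonal matrices $D_1,D_2$ has distinct entries. In exact arithmetic, the growth factor of Gaussian elimination with complete pivoting for $A$ is at most $K^4n^{2\ln K}$, with $K=c\,r^3$.
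\end{Cor}

\begin{proof}
Permutations, submatrices and Schur complements inherit the displacement equation \cite{GKO}. Let $B$ be a submatrix of order $q$ of a Schur complement. We index both rows and columns by the union of its two sets of nodes, filling up with zeros. Theorem~\ref{thmHad} applies to this matrix of order at most $2q$, and gives $|\det B|\leq(K^2\|B\|_{\max})^q$. So the moduli of the first $m$ pivots satisfy \eqref{wil} with $K^2$ in place of $K$, for every $m\leq n$.
\end{proof}

This covers the Cauchy-like matrices obtained from Toeplitz and Toeplitz-like matrices by Fourier transforms in \cite{GKO}. No separation of the nodes is required.

\subsection{The growth for pair pivoting}

\begin{proof}[Proof of Theorem~\ref{thmB}]
All constants in this proof are absolute. Taking $C$ large, we may assume that $N\eps$ and $\eps\Lambda^{3/2}$ are as small as needed. Put $\mu_i=\|M^{(2i-1)}\|_{\max}$. If $\mu_i=0$, then the algorithm ends or breaks down at this point, so only positive $\mu_i$ need to be considered.

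We first examine one pair of steps. Let $j=2i-1$ and $\mu=\mu_i$. Write $h,h',h''$ for $h^{(j)},h^{(j+1)},h^{(j+2)}$, and similarly $t,t'$. Each statement below refers to steps which are completed. Despite rounding, the pivoting ensures that
\[
 |M_{j+1,j}^{(j)}|\geq\mu/2,\qquad|h_{j+1}|\leq2|h_j| .
\]
For $k>j+1$, insert \eqref{Mj} into $|t_j-t_{j+1}|\leq|t_k-t_j|+|t_k-t_{j+1}|$. This gives $|h_k|^{1/2}\leq(2\Lambda)^{1/2}(|h_j|^{1/2}+|h_{j+1}|^{1/2})$. Together with \eqref{col}, we obtain
\[
 \|h\|_\infty\leq12\Lambda|h_j|,\qquad\|h'\|_\infty\leq2|h_{j+1}'|,\qquad\|h\|_\infty\|h'\|_\infty\leq12\Lambda\mu .
\]
Since $|h_k't_k'|\leq(1+4\eps)g_k^{(j)}$, it follows that
\begin{equation}\label{gpair}
 g_k^{(j)}\leq(12\Lambda\mu d)^{1/2},\qquad
 g_k^{(j+1)}\leq|h_k't_k'|+2|h_{j+1}'t_{j+1}'|\leq4\,(12\Lambda\mu d)^{1/2}.
\end{equation}

By \eqref{id}, the entries of $M^{(j+1)}-\Delta^{(j)}$ are $\mathcal O(\Lambda\mu)$. So \eqref{delta} gives $\|\Delta^{(j)}\|_{\max}=\mathcal O(\eps\Lambda^{3/2}\mu)$, and $\|M^{(j+1)}\|_{\max}=\mathcal O(\Lambda\mu)$. By \eqref{col} for step $j+1$, we have $\|h'\|_\infty\|h''\|_\infty\leq2\|M^{(j+1)}\|_{\max}$. The same reasoning then bounds $\Delta^{(j+1)}$. Adding two instances of \eqref{id}, we find with $E_i=\Delta^{(j)}+\Delta^{(j+1)}$ that
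\begin{equation}\label{schur}
 M^{(j)}+E_i=M^{(j+2)}+h'\wedge(h-h''),\qquad\|E_i\|_{\max}=\mathcal O(\eps\Lambda^{3/2}\mu_i).
\end{equation}
Here $E_i$ vanishes in its first $j$ rows and columns, $M^{(j+2)}$ vanishes in its first $j+1$, and the last term has rank at most two. Hence $M^{(j+2)}$ is the Schur complement of $M^{(j)}+E_i$ with respect to the block with indices $j,j+1$. The off-diagonal entries of this block have modulus at least $\mu_i/2$. In particular $\mu_{i+1}\leq C_1\mu_i$, for some $C_1\geq1$.

We now bound the $\mu_i$. By \eqref{Mj}, the matrix with entries $(z_k-z_l)M_{kl}^{(j)}$ has rank at most $3$. Let $K=27c$ be the corresponding constant of Theorem~\ref{thmHad}, and put
\[
 \gamma=\tfrac12\ln(2K),\qquad B=4C_1K^2N^{2\gamma}.
\]
We claim that $\mu_m\leq B\mu_1$ for all $m$. Otherwise, let $m$ be the first index where this fails, and let $i_0<m$ be the last index before it with $\mu_{i_0}\leq\mu_1$.

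Let $i_0<i\leq m$. The entries of $E=E_i+\dots+E_{m-1}$ are $\mathcal O(N\eps\Lambda^{3/2}B\mu_1)$. For $C$ large enough they are at most $\mu_1/N$, so that $\|E\|_2\leq\mu_i$. Consider the principal submatrix of $M^{(2i-1)}+E$ with indices $2i-1,\dots,2m$. Repeated use of \eqref{schur} shows that its determinant has modulus at least $\prod_{l=i}^m(\mu_l/2)^2$. On the other hand, adding $E$ increases each singular value by at most $\mu_i$. So Theorem~\ref{thmHad} bounds this modulus by $(K\mu_i)^{2(m-i+1)}$.

The numbers $\mu_{i_0+1},\dots,\mu_m$ thus satisfy the hypothesis of \eqref{wil} with $2K$ in place of $K$. Hence
\[
 \mu_m\leq4K^2N^{2\gamma}\mu_{i_0+1}\leq B\mu_1,
\]
a contradiction. The theorem now follows from \eqref{gpair} and $\mu_1d\leq\|y\|_*^2$.
\end{proof}

The factor $\Lambda^{1/2}$ in Theorem~\ref{thmB} arises because a pivot pair may have small sensitivities. It disappears if we allow, before each pair, an \emph{extra level} of the fraction with partial numerator $1$ and a free coefficient $w$. This means a step \eqref{rec}, \eqref{h} with $z_k-z_j$ replaced by $1$,
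\[
 \widetilde t_k=1/(t_k-w),\qquad\widetilde h_k=h_k(t_k-w)^2,
\]
which uses up no node, and contributes the numbers $|h_k|\,|t_k-w|$ to $G$. The M\"obius map of an extra level does not depend on $z$, and that of a pair has coefficients of degree at most one. For $N=2m+1$ we therefore still obtain an interpolant of type $[m|m]$.

\begin{Prop}\label{propExtra}
In exact arithmetic, pair pivoting with suitably chosen extra levels has growth $G\leq C'N^\gamma\|y\|_*$, with an absolute constant $C'$.
\end{Prop}

\begin{proof}
An extra level does not change the matrix \eqref{Mj}, and the proof of Lemma~\ref{lemId} holds for any current values of $t_k$ and $h_k$. So the matrices $M^{(2i-1)}$ are still successive Schur complements, and $\mu_i\leq B\mu_1$ as before.

Let $j=2i-1$ and $S=(\mu_id)^{1/2}$. Choose $l$ such that $H=|h_l|$ is maximal. By \eqref{Mj}, $|h_k|^{1/2}|t_k-t_l|\leq S/H^{1/2}$ for all $k\geq j$. At least half of the circle $|w-t_l|=S/H$ satisfies $|w-t_j|\geq S/H$. We choose $w$ there, different from all $t_k$. Then $|h_k|^{1/2}|t_k-w|\leq2S/H^{1/2}$, and hence
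\[
 |\widetilde h_k\widetilde t_k|=|h_k|\,|t_k-w|\leq2S,\qquad|\widetilde h_k|\leq4S^2/H,\qquad|\widetilde t_j|\leq H/S .
\]
Thus $g_k^{(j)}=|\widetilde h_k|\,|\widetilde t_k-\widetilde t_j|\leq6S$. By \eqref{col} we have $|h_k^{(j+1)}|\leq|h_{j+1}^{(j+1)}|$, and therefore $g_k^{(j+1)}\leq g_k^{(j)}+g_{j+1}^{(j)}\leq12S$.
\end{proof}

\section{Backward stability for arbitrary data}\label{s5}

It remains to deal with the exceptional nodes of Theorem~\ref{thmBack}. No pivoting can exclude them, since constant data, for instance, lead to a breakdown in every order. A small random perturbation of the data makes them unlikely. The rounding errors themselves are not assumed to be random. We only use that an operation repeated with the same operands gives the same result.

\begin{Thm}\label{thmMain}
Let distinct nodes and arbitrary values in $\mathbb C$ be given, together with $0<p<1$ and a positive number $Y\geq\|y\|_*$. Consider either
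\begin{itemize}
\item sensitivity pivoting, with $\eps>0$ as in Theorem~\ref{thmA} and $\Omega=11N^{\ln N+7/2}$, or
\item pair pivoting, with $\eps>0$ as in Theorem~\ref{thmB} and $\Omega=CN^\gamma\Lambda^{1/2}$.
\end{itemize}
Suppose that
\[
 \beta:=330\,p^{-1/2}N^{5/2}\,\Omega\,\eps\,Y\leq\frac{Y}{4\Lambda^{1/2}} .
\]
Let $\xi_1,\dots,\xi_N$ be independent and uniformly distributed in the disk $|\xi|\leq\beta$. Run the algorithm on the values $y_k'$ obtained by rounding $y_k+\xi_k$. Then, with probability at least $1-p$, there is no breakdown and
\[
 |r_N(z_k)-y_k|\leq3\beta,\qquad|\fl(r_N(z_k))-y_k|\leq3\beta\qquad\text{for all }k=1,\dots,N .
\]
\end{Thm}

\begin{proof}
We have $|y_k'-y_k-\xi_k|\leq2\eps Y\leq\beta$. Hence $\|y'-y\|_\infty\leq2\beta$, and $\|y'\|_*\leq Y+4\Lambda^{1/2}\beta\leq2Y$. By Theorem~\ref{thmA} or~\ref{thmB}, we may apply Theorem~\ref{thmBack} to the data $y'$ with $\overline G=2\Omega Y$. Then $\eta=320N\Omega\eps Y$ is not random.

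Fix one data point, with original index $k$, and consider the \emph{reduced run} in which this point is deleted. The reduced run does not depend on $\xi_k$. The numbers $t_l$ and $H_l$ of any other point depend only on that point and on the earlier pivots. So the two runs agree until our point is selected, alone or as a member of a pair.

Suppose that our point is not among the first $j$ pivots of the full run. For both rules, the first $j-1$ pivots are then those of the reduced run, and the $j$th is one of the remaining points of the reduced run. Consequently, all values $r_j(z_k)$ which occur in the definition of an exceptional node lie in a set of at most $N^2$ points, and this set does not depend on $\xi_k$.

If $z_k$ is exceptional, then $y_k+\xi_k$ lies within $\eta+2\eps Y\leq p^{1/2}N^{-3/2}\beta$ of one of these points. Comparing areas, this has probability at most $N^2\cdot pN^{-3}=p/N$. With probability at least $1-p$, therefore, no node is exceptional. Theorem~\ref{thmBack} then excludes a breakdown, and bounds both errors by $2\beta+80N\Omega\eps Y\leq3\beta$.
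\end{proof}

The norm $\|y\|_*$ can be computed in $\mathcal O(N^2)$ operations. With $Y=\|y\|_*$ and under the hypotheses of Theorem~\ref{thmMain}, Algorithm~\ref{algo} is thus an $\mathcal O(N^2)$ method for general rational interpolation whose backward error is at most
\[
 1.1\cdot10^4\,p^{-1/2}\,N^{\ln N+6}\,\eps\,\|y\|_*
\]
with probability at least $1-p$. For pair pivoting the bound is $\mathcal O(p^{-1/2}N^{\gamma+5/2}\Lambda\,\eps\,\|y\|_\infty)$.

\section{Conclusion}

Thiele's algorithm is an elimination process for the skew-symmetric Cauchy-like matrix \eqref{M1}. Seen in this way, the exponential factor of Graves-Morris is a feature of his pivoting rule. For Markov functions it was removed in \cite{BBL} by positivity. For general data it can be replaced, through a different order of the nodes, by a quasi-polynomial factor at no increase in complexity, or by a polynomial one at cubic cost. The price is a normwise bound which depends on the H\"older norm of the data or on the mesh ratio.

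Several questions remain open. We do not know whether sensitivity pivoting itself has polynomial growth, nor whether some order achieves $G\leq N^{\mathcal O(1)}\|y\|_\infty$ for all nodes and values. Our results say nothing about the greedy rule of \cite{SC,DZ}, and a numerical comparison with that rule has still to be made. Finally, we have bounded only the error at the nodes. The error between them also depends on the conditioning of the interpolation problem.

\end{document}
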